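# How Far Can an Exact Sampler Jump? Rigidity and Optimal Jumps for MCMC with Local Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Langevin Monte Carlo reconciles heavy-tailed jumps with the target $e^{-U}$ through a drift that depends on $U$ everywhere. Its practical version uses only the gradient at the current point, and is biased. We study which jumps are available to any Markov sampler that is both exact and local.

If such a sampler is exact for all smooth potentials, its jump kernel is $e^{U(x)}$ times a kernel independent of $U$. If it also ignores additive constants in $U$, it cannot jump. If a sampler of the latter kind is exact only near one potential and has integrable coefficients, its jumps still have exponential tails.

In discrete time we find a threshold. On the class of potentials whose $k$th derivative has a given bound, a non-trivial exact chain using $n$ derivatives at its current state exists if and only if $n\ge k$. We construct one, with no accept–reject step and with the optimal tail exponent. For $L$-smooth targets in dimension $D$ with Poincaré constant $C_P$, its lazy version mixes from a warm start in $\tilde O(DLC_P)$ steps. Up to logarithms, this is worst-case optimal among isotropic exact local chains. We also bound the probability that an exact local chain escapes from a well.

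## 1. Introduction

Gradient-based Markov Chain Monte Carlo (MCMC) methods sample from a density $\pi\propto\phi=e^{-U}$ on $\mathbb R^D$ by simulating a process that leaves $\pi$ invariant. The basic example is the Langevin diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,dB_t$. It is *exact*, since it preserves $\pi$, and *local*, since it inspects $U$ only at its current position. Its paths are continuous, and it moves slowly between modes.

Şimşekli (2017) replaced the Brownian motion by an $\alpha$-stable Lévy motion, $1<\alpha<2$, and found a drift that restores exactness:

$$
dX_t=b(X_{t-})\,dt+dL_t^\alpha,\qquad b_i=\frac{\mathcal D_{x_i}^{\alpha-2}\{-\phi\,\partial_iU\}}{\phi}. \tag{1}
$$

The Riesz operator $\mathcal D^{\alpha-2}$ is non-local. That paper therefore truncates it to a stencil of radius $hK$, and finally to a single point. The last step gives the Fractional Langevin Algorithm (FLA):

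$$
X_{n+1}=X_n-\eta\, c_\alpha\nabla U(X_n)+\eta^{1/\alpha}\Delta L^\alpha_{n+1}. \tag{2}
$$

FLA is local and heavy-tailed, but it is biased even as $\eta\to0$. Could a better local rule have all three properties? Such a rule might use higher derivatives, a variable stability index, or a different kind of jump.

Later work has gone around this question. Huang et al. (2021) and Oechsler (2024) keep a non-local drift, and Nguyen et al. (2019) analyze FLA with its bias. Şimşekli et al. (2020) move the jumps into a momentum variable, and Zhang & Zhang (2023) use a state-dependent noise amplitude. He et al. (2024) assume a proximal oracle, and Aloui et al. (2026) add a Metropolis-type correction.

The closest structural results concern particular families of processes. Eliazar & Klafter (2003) showed that the usual gradient force does not produce Boltzmann equilibria under non-Gaussian Lévy noise. Ma et al. (2015) parametrized the *diffusions* that preserve a given target. We know of no earlier result that constrains all local samplers.

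We obtain four such results.

1. **Rigidity (Theorem 1).** Without prior bounds on $U$, the jump flux of an exact local sampler cannot depend on the target. If the sampler is gradient-only, there are no jumps, and for smooth finite-order coefficients the recipe of Ma et al. is complete among all Markov generators.
2. **No heavy tails (Theorem 2).** Consider a gradient-only sampler with a finite stencil and integrable coefficients. If it is exact near even one potential, its jumps have exponential tails.
3. **A threshold for exact unadjusted algorithms (Theorem 3).** Given a bound on the $k$th derivative of $U$, an exact chain can move if and only if it may evaluate that derivative. For $L$-smooth potentials, $U$ and $\nabla U$ are not enough, while one directional second derivative removes all bias.
4. **Convergence rates (Theorems 4 and 5).** We determine, up to logarithms, the worst-case warm-start complexity of isotropic exact local chains on $L$-smooth targets. We also prove an Arrhenius bound for escape from a well.

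## 2. Technical Background

**Samplers:** A *potential* is a function $U\in C^\infty(\mathbb R^D)$ such that $\phi_U=e^{-U}$ is integrable. We write $\pi_U$ for the normalized measure. A *sampler* on a class $\mathcal U$ of potentials assigns to each $U\in\mathcal U$ an operator

$$
\mathcal A_U\psi(x)=b_U\cdot\nabla\psi+\operatorname{tr}(a_U\nabla^2\psi)+\int\big[\psi(y)-\psi(x)-\mathbf 1_{|y-x|\le1}(y-x)\cdot\nabla\psi(x)\big]N_U(x,dy).
$$

This is the general form of a Markov generator on $C_c^\infty$ (Courrège, 1965). The coefficients are Borel, $a_U$ is symmetric positive semidefinite, and $N_U(x,\{x\})=0$. We assume that

$$
s_U(x)=|b_U(x)|+\operatorname{tr}a_U(x)+\int\min(1,|y-x|^2)\,N_U(x,dy)
$$

is locally bounded. A *chain* is the special case $\mathcal A_U=P_U-I$, with $P_U$ a Markov kernel. Then $N_U$ is the off-diagonal part of $P_U$.

**Exactness:** The sampler is *exact for $U$* if

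$$
\int\mathcal A_U\psi\;\phi_U\,dx=0\qquad\text{for all non-negative }\psi\in C_c^\infty. \tag{3}
$$

Outside the support of $\psi$, we have $\mathcal A_U\psi(x)=\int\psi(y)N_U(x,dy)\ge0$. So the integral is well defined, and (3) implies that it converges absolutely. Condition (3) is the stationary Fokker–Planck equation. For chains it means $\pi_UP_U=\pi_U$.

**Locality:** We use three notions.

- A sampler has *look-ahead $r$* if its coefficients at $x$ coincide for any two potentials that agree near the closed ball $\bar B(x,r)$. It is *local* if $r=0$.
- It is *gradient-only* if the coefficients also coincide when the two potentials differ there by a constant. Higher derivatives may still be used.
- It has *order $n$* if its coefficients are Borel functions of $x$ and of the jet $u=j^nU(x)=(\partial^\gamma U(x))_{|\gamma|\le n}\in\mathbb R^q$, with $s$ locally bounded in $(x,u)$. For such samplers, gradient-only means that the coordinate $u_0=U(x)$ is not used.

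FLA and the unadjusted Langevin algorithm are gradient-only of order one. The truncated form of (1) is gradient-only with look-ahead $hK$. Neither (1) nor a Metropolis chain with unbounded proposals has finite look-ahead.

**Classes of potentials:** Let $\|\nabla^kU\|=\sup_{x,\,|v|=1}|\partial_v^kU(x)|$. For $k\ge1$ and $A>0$, let $\mathcal U_k(A)$ be the class of potentials with $\|\nabla^kU\|<A$.

We call a class *open* if, for each member $U$ and each compact set $K$, it contains $U+f$ for all $f$ that are supported in $K$ and close enough to $0$ in the $C^\infty$ topology.

**Auxiliary variables:** Suppose a process on pairs $(x,v)$ preserves $\pi_U(dx)\rho(dv\mid x)$, where $\rho$ does not depend on $U$. Apply its generator to functions of $x$ and average over $v$. If the averaged coefficients are locally bounded, this gives an exact sampler with the same locality. Our restrictions on jumps therefore apply to the position in momentum-based methods. They do not cover memory whose equilibrium law depends on $U$, such as replicas or stored gradients.

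## 3. Exact Local Samplers

All proofs are in the supplementary document.

### 3.1. Invariant measures and rigidity

We use either of two conditions. Each says that nothing is known in advance about the quantities that the sampler evaluates.

**H1.** *The sampler is local, and $U+f\in\mathcal U$ for all $U\in\mathcal U$ and $f\in C_c^\infty$.*

**H2.** *The sampler has order $n$, the class $\mathcal U$ is open, and for every $x$ the map $U\mapsto j^nU(x)$ sends $\mathcal U$ onto $\mathbb R^q$.*

H1 requires no regularity in $U$. H2 allows much smaller classes: with $n=1$, it holds for the potentials satisfying $mI\prec\nabla^2U\prec LI$, for any $0<m<L$.

**Theorem 1.** *Assume H1 or H2, and let the sampler be exact for every $U\in\mathcal U$.*

*(i) There is a kernel $N_*$, independent of $U$, such that for every $U\in\mathcal U$ and almost every $x$,*
$$N_U(x,dy)=e^{U(x)}N_*(x,dy).$$

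*(ii) If the sampler is gradient-only, or if it is a chain, then $N_U(x,\cdot)=0$ for almost every $x$.*

*(iii) Suppose the sampler is gradient-only and of finite order, with $a$ and $b$ smooth in $(x,u)$. Then*
$$b_U=-(a_U+Q_U)\nabla U+\operatorname{div}(a_U+Q_U), \tag{4}$$
*where $Q_U$ is antisymmetric and is a smooth function of $x$ and finitely many derivatives of $U$ of positive order. The divergence is taken row by row.*

The form in (i) does occur. If $\mathcal A_0$ is exact for one potential $U_0$, then the time change $e^{U-U_0}\mathcal A_0$ satisfies (3) for every $U$. By the theorem, every exact local sampler shares the weakness of this example: in equilibrium, the places where jumps start and end do not depend on the target.

Equation (4) is the recipe of Ma et al. (2015). Here the absence of jumps and the locality of $Q$ are both conclusions.

For chains, (ii) says that any algorithm of the form $X_{n+1}=F(X_n,U(X_n),\nabla U(X_n),\text{noise})$ either stays still or is biased on some strongly convex smooth potential. This uses the fact that the location of the minimizer is unknown.

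### 3.2. Prior information and truncated drifts

One might hope to recover heavy tails by asking for exactness on a small class, or by using a finite stencil. For gradient-only samplers with integrable coefficients, neither helps.

**Theorem 2.** *(i) Consider a gradient-only sampler with look-ahead $r$. Fix $U$, $k\ge1$ and $\delta>0$. Suppose the sampler is exact for $U+f$ whenever $f\in C_c^\infty$ and $\max_{1\le j\le k}\|\nabla^jf\|\le\delta$. Then, for $t>3(1+r)$,*
$$\int N_U\big(x,\{y:|y-x|>t\}\big)\,\pi_U(dx)\le C\,\pi_U(s_U)\,e^{-c\delta t}, \tag{5}$$
*where $C,c>0$ depend only on $D$ and $k$.*

*(ii) Consider a local chain that is exact on $\mathcal U_k(A)$, with $k\in\{1,2\}$. Let $U\in\mathcal U_k(A)$, $\delta=A-\|\nabla^kU\|$ and $X_0\sim\pi_U$. Then, for every $t>0$, almost surely,*
$$\mathbb P\big(|X_1-X_0|>t\mid X_1\big)\le\begin{cases}e^{-\delta t},&k=1,\\ e^{-\delta t^2/4},&k=2.\end{cases} \tag{6}$$

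Part (i) makes no assumption on the shape of the jumps. It covers the stable-like and geometry-aware extensions suggested by Şimşekli (2017), whenever they are gradient-only, have finite look-ahead, and satisfy $\pi_U(s_U)<\infty$. The bound (6) does not depend on the dimension.

The exact dynamics (1) satisfies this integrability condition if $\pi_U(|\nabla U|)<\infty$. Indeed, $\phi\, b_i$ is a constant multiple of $\int_0^\infty[\phi(x+ze_i)-\phi(x-ze_i)]z^{-\alpha}dz$, and the bracket has $L^1$ norm at most $2\min(z\|\partial_i\phi\|_1,\|\phi\|_1)$. Yet the left side of (5) is proportional to $t^{-\alpha}$ for this dynamics. Its infinite look-ahead is what makes this possible.

For additive noise we can bound the bias from below, with no integrability condition and with the values of $U$ allowed.

**Proposition 1.** *Let the sampler have look-ahead $r$, and let $N_U(x,\cdot)=\nu(\cdot-x)$ for a fixed Lévy measure $\nu$. Take $\psi\ge0$ and $f\le0$ in $C_c^\infty$, with supports more than $r$ apart and $\mathcal A_U\psi\not\equiv0$. Suppose $U$ and $V=U+f$ belong to $\mathcal U$, and the corresponding processes have invariant laws $\mu_U$ and $\mu_V$. Then*
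$$\mathrm{TV}(\mu_U,\pi_U)+\mathrm{TV}(\mu_V,\pi_V)\ge\frac{\iint(1-e^{f(x)})\,\psi(x+z)\,\nu(dz)\,\pi_V(dx)}{2\|\mathcal A_U\psi\|_\infty}.$$

If $\nu$ charges $\{|z|>r\}$, the right side is positive for suitable $\psi$ and arbitrarily small $f$. So no drift of finite range makes stable noise exact on an open class.

### 3.3. An exact unadjusted algorithm

We now construct exact local chains. Fix $k\ge1$, $A>0$ and $\lambda\ge0$. For a point $x$ and a unit vector $v$, write $c_j=\partial_v^jU(x)$ and define

$$
\Phi(x,t)=\lambda t+\sum_{j=1}^{k-1}|c_j|\frac{t^j}{j!}+A\frac{t^k}{k!},\qquad
R(x,t)=c_1+\sum_{j=1}^{k-1}\operatorname{sgn}(c_j)\,c_{j+1}\frac{t^j}{j!},
$$

where $\operatorname{sgn}0=0$. If $|c_k|\le A$, a comparison of coefficients gives

$$|R|\le\partial_t\Phi-\lambda\qquad\text{for }t\ge0. \tag{7}$$

One step of the **Exact Unadjusted Algorithm (EUA)** from $x$ is as follows.

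1. Draw $v$ uniformly from the unit sphere and evaluate $c_1,\dots,c_k$.
2. Draw $E\sim\mathrm{Exp}(1)$ and find the $T>0$ with $\Phi(x,T)=E$.
3. Move to $x+Tv$ with probability $\frac12\big(1-R(x,T)/\partial_t\Phi(x,T)\big)$, and to $x-Tv$ otherwise.

For $k=2$, step 2 solves a quadratic equation. The potential is never evaluated at a proposal, and no move is rejected.

Choosing the sign of a step from the gradient is the idea of the Barker proposal (Livingstone & Zanella, 2022). Polynomial bounds on a hazard rate are used to simulate piecewise deterministic samplers (Bierkens et al., 2019; Monmarché et al., 2020). For $k=1$, EUA is a close relative of such a sampler observed at its thinning times. The new ingredient is the sum in $R$, which exactly compensates for the dependence of the step length on the state.

**Theorem 3.** *Let $k\ge1$ and $A>0$.*

*(i) If $n<k$, every chain of order $n$ that is exact on $\mathcal U_k(A)$ satisfies $P_U(x,\{x\})=1$ for each $U\in\mathcal U_k(A)$ and almost every $x$.*

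*(ii) EUA is a gradient-only chain of order $k$ that moves at every step. It is exact for every potential with $\|\nabla^kU\|\le A$.*

*(iii) Let a local chain be exact on $\mathcal U_k(A)$, and let $X_0\sim\pi_U$ with $U\in\mathcal U_k(A)$. For every ball $B$,*
$$\limsup_{t\to\infty}t^{-k}\log\mathbb P\big(X_0\in B,\ |X_1-X_0|>t\big)\le-\frac A{k!}.$$
*EUA with $\lambda=0$ attains equality.*

Derivatives of order below $k$ therefore allow no motion, and derivatives of order above $k$ do not improve the tail exponent.

### 3.4. Convergence rates and multi-modal targets

Let $C_P$ be the smallest constant such that $\operatorname{Var}_{\pi_U}(g)\le C_P\,\pi_U(|\nabla g|^2)$ for all smooth $g$. The *lazy* version of a chain stays in place with probability $1/2$. A chain is *isotropic* if its kernel commutes with all orthogonal maps whenever $U$ is radial.

**Theorem 4.** *(i) Let $U\in\mathcal U_2(L)$ have $C_P<\infty$, and put $\Gamma=1+DLC_P$. Run lazy EUA with $k=2$, $A=L$ and $\lambda=\sqrt L$, from a law whose density with respect to $\pi_U$ is at most $M$. For $\varepsilon\in(0,1/2)$ and a universal constant $C$,*
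$$n\ge C\,\Gamma\log^4(\Gamma M/\varepsilon)\quad\Longrightarrow\quad\mathrm{TV}(\mathrm{Law}(X_n),\pi_U)\le\varepsilon .$$

*(ii) Let $D\ge3$ and $U(x)=m|x|^2/2$ with $0<m\le L/2$, so that $C_P=1/m$. Consider any isotropic local chain that is exact on $\mathcal U_2(L)$, started from $\pi_U(\cdot\mid x_1>0)$. Then*
$$n\le(D-2)LC_P/128\quad\Longrightarrow\quad\mathrm{TV}(\mathrm{Law}(X_n),\pi_U)\ge1/4 .$$

Part (i) requires no convexity and is polylogarithmic in the accuracy. Methods that may evaluate the potential away from their current state need only $\tilde O(\sqrt D\,LC_P)$ evaluations from a warm start (Fan et al., 2023; Chen et al., 2026). For isotropic exact chains, locality therefore costs a factor of at least $\sqrt D$, up to logarithms, however many derivatives are used.

Our last result concerns escape from a mode.

**Theorem 5.** *Let $U,V\in\mathcal U$ agree on a non-empty open set $O$, and let a local chain be exact for $V$. Run it on $U$ from $X_0\sim\pi_U(\cdot\mid O)$. Then*
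$$\mathbb P(X_i\notin O\text{ for some }i\le n)\le n\,\frac{\int_{O^c}e^{-V}}{\int_Oe^{-U}} .$$
*In particular, let $U=\beta U_1$ and $V=\beta V_1$, where $V_1$ is a potential with $V_1\ge\inf_OU_1+H$ outside $O$. Then the bound is at most $n\,e^{-\beta(H-o(1))}$ as $\beta\to\infty$.*

Here $O$ is a well, and $V$ is the potential with the other wells filled in. From inside $O$, a local chain cannot tell whether those wells exist. Being exact when they do not exist forces it to be slow when they do.

## 4. Examples

We give two closed-form illustrations and report no simulations.

**The Gaussian potential:** Let $D=1$, $U(x)=x^2/2$, $k=2$, $A=1$ and $\lambda=0$. Then $|R|=\partial_t\Phi$ for $x\neq0$, and EUA becomes

$$X_{n+1}=2X_n-\operatorname{sgn}(X_n)\sqrt{X_n^2+2E_{n+1}}.$$

Exactness can be checked without Theorem 3. If $X\sim\mathcal N(0,1)$, then $(X,\rho)$ with $\rho=\sqrt{X^2+2E}$ has the law of the first coordinate and the norm of a standard Gaussian vector in $\mathbb R^3$. Given $\rho$, the variable $X$ is therefore uniform on $(-\rho,\rho)$. The doubling map $x\mapsto2x-\operatorname{sgn}(x)\rho$ preserves this uniform law.

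**The double-well potential:** Şimşekli (2017) observed that FLA visits both modes of

$$U(x)=(x+5)(x+1)(x-1.02)(x-5)/10+0.5$$

within $50000$ iterations. Take $O=(0,\infty)$. Since $U(0)=3.05$, there is a potential $V$ that equals $U$ on $O$ and satisfies $V(x)\ge3+|x|$ for $x\le0$. Also, $U\le-13.5$ on $[3.4,3.8]$.

Consider any local chain that is exact for $V$, started from $\pi_U(\cdot\mid O)$. By Theorem 5, it leaves $O$ within $50000$ steps with probability at most

$$50000\cdot\frac{e^{-3}}{0.4\,e^{13.5}}<0.01 .$$

A local correction of FLA that is exact for $V$ would thus lose the fast crossings.

## 5. Conclusion and Future Directions

The non-local drift of Fractional Langevin Monte Carlo is necessary: additive stable noise admits no exact drift of finite range on an open class of targets. More generally, exact gradient-only samplers with finite look-ahead and integrable coefficients have light-tailed jumps. Exact unadjusted chains nevertheless exist on $\mathcal U_k(A)$, precisely when the $k$th derivative is available.

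Three questions remain open.

1. What is the optimal mixing time without isotropy, or with a momentum variable? Theorem 4(ii) does not apply in these cases.
2. How much can be gained from memory whose equilibrium law depends on the target?
3. What is the best trade-off between bias and escape time for local chains that are only approximately correct?

---

# Supplementary Document

## S1. Proof of Theorem 1

Fix a non-negative $\psi\in C_c^\infty$, let $\Omega$ be the complement of its support, and put

$$G_U(x)=\phi_U(x)\int\psi(y)N_U(x,dy)\ge0,\qquad x\in\Omega .$$

We first prove two lemmas.

**Lemma 1.** *Let $U,V\in\mathcal U$, with $V-U$ supported in a compact set $K\subset\Omega$. Then $G_U=G_V$ on $\Omega\setminus K$, and $\int_\Omega G_U=\int_\Omega G_V<\infty$.*

*Proof.* By locality, $\phi_U\mathcal A_U\psi$ and $\phi_V\mathcal A_V\psi$ agree outside $K$. By (3), both are integrable with integral zero. On $\Omega$ they equal $G_U$ and $G_V$. ∎

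Under H2, we have $G_U(x)=\mathcal L(x,j^nU(x))$, where

$$\mathcal L(x,u)=e^{-u_0}\int\psi(y)N(x,u,dy)$$

is non-negative and locally bounded on $\Omega\times\mathbb R^q$. Lemma 1 says that $\mathcal L$ is a null Lagrangian on $\mathcal U$. Smooth null Lagrangians are affine along rank-one directions of their highest derivative (Ball et al., 1981). We derive this for measurable $\mathcal L$ and combine it with positivity.

**Lemma 2.** *Under H2, there is a function $\mathcal L_*$ on $\Omega$ such that $\mathcal L(x,u)=\mathcal L_*(x)$ for almost every $(x,u)$.*

*Proof.* **Step 1: smoothing.** Let $p$ range over polynomials of degree at most $n$. Let $\eta_\epsilon(z,p)$ be a smooth probability density supported in $\{|z|,|p|<\epsilon\}$. Define

$$\mathcal L_\epsilon(x,u)=\int\mathcal L\big(x+z,\ u+j^np(x)\big)\,\eta_\epsilon(z,p)\,dz\,dp .$$

The map $p\mapsto j^np(x)$ is a linear isomorphism that depends smoothly on $x$. Taking the arguments of $\mathcal L$ as integration variables shows that $\mathcal L_\epsilon$ is smooth where it is defined, and that it depends only on the almost-everywhere class of $\mathcal L$.

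The maps $(x,u)\mapsto(x+z,u+j^np(x))$ preserve volume and tend to the identity as $(z,p)\to0$. Hence $\mathcal L_\epsilon\to\mathcal L$ in $L^1_{\rm loc}$.

**Step 2: the Euler–Lagrange equation.** Fix $(x^*,u^*)\in\Omega\times\mathbb R^q$, and choose $U\in\mathcal U$ with $j^nU(x^*)=u^*$. Let $B=B(x^*,\rho)$, where $\bar B(x^*,3\rho)\subset\Omega$. Let $\chi\in C_c^\infty(B(x^*,3\rho))$ equal one on $B(x^*,2\rho)$.

Since $\mathcal U$ is open, there are an open neighbourhood $\mathcal V$ of $U$ in $C^\infty(\mathbb R^D)$ and an $\epsilon_0\in(0,\rho)$ such that

$$U+\chi\,\big[(V+p)(\cdot-z)-U\big]\in\mathcal U\qquad\text{for }V\in\mathcal V,\quad|z|,|p|<\epsilon_0 .$$

Apply Lemma 1 to the potentials built in this way from $V$ and from $V+\tau f$, where $f\in C_c^\infty(B)$ and $\tau$ is small. Averaging over $(z,p)$ shows that $\int_B\mathcal L_\epsilon(x,j^n(V+\tau f))\,dx$ is constant for $\tau$ near zero. Differentiating in $\tau$ gives

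$$\sum_{\gamma}(-\partial_x)^\gamma\Big[\partial_{u_\gamma}\mathcal L_\epsilon\big(x,j^nV(x)\big)\Big]=0\quad\text{on }B,\qquad V\in\mathcal V,\ \epsilon<\epsilon_0 . \tag{S1}$$

The points $(x,j^nV(x))$ with $x\in B$ and $V\in\mathcal V$ cover a neighbourhood of $(x^*,u^*)$.

**Step 3: lowering the order.** Suppose that, up to a null set, $\mathcal L$ does not depend on the coordinates $u_\gamma$ with $|\gamma|>m$, where $1\le m\le n$. This holds for $m=n$, and $\mathcal L_\epsilon$ inherits the property.

The highest derivatives of $V$ in (S1) then have order $2m$. They enter only through

$$(-1)^m\sum_{|\gamma|=|\gamma'|=m}\partial_{u_\gamma}\partial_{u_{\gamma'}}\mathcal L_\epsilon\;\partial^{\gamma+\gamma'}V .$$

Fix $x'\in B$ and $\xi\in\mathbb R^D$. Add a small multiple of $(\xi\cdot(x-x'))^{2m}$ to $V$. At $x'$, this changes only the derivatives of order $2m$. Subtracting the two instances of (S1) gives $\partial_e^2\mathcal L_\epsilon=0$ at $(x',j^nV(x'))$, where $e=(\xi^\gamma)_{|\gamma|=m}$.

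Let $\epsilon\to0$. Then $\partial_e^2\mathcal L=0$ in the sense of distributions near $(x^*,u^*)$. This point was arbitrary, so the equation holds on all of $\Omega\times\mathbb R^q$.

Every ordinary mollification of $\mathcal L$ is thus affine and non-negative on entire lines of direction $e$. It must be constant on those lines, so $\partial_e\mathcal L=0$. The vectors $e$ span the coordinates of order $m$, because monomials are linearly independent. Hence $\mathcal L$ does not depend on these coordinates either.

By induction, $\mathcal L$ depends only on $(x,u_0)$. Equation (S1) now reads $\partial_{u_0}\mathcal L_\epsilon=0$, and letting $\epsilon\to0$ completes the proof. ∎

### S1.1. Parts (i) and (ii)

**Under H1.** Let $U,V\in\mathcal U$, let $K\subset\Omega$ be compact, and let $O$ be open with $K\subset O\subset\Omega$. Choose $\chi\in C_c^\infty(O)$ equal to one near $K$, and set $W=U+\chi(V-U)\in\mathcal U$. Locality, positivity and Lemma 1 give

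$$\int_KG_V=\int_KG_W\le\int_OG_W=\int_OG_U .$$

Let $O$ decrease to $K$, and then exchange $U$ and $V$. We obtain $\int_KG_V=\int_KG_U$ for every $K$. Hence $G_U=G_V$ almost everywhere on $\Omega$.

If the sampler is gradient-only, take $V=U+1$ near $K$. Then $G_V=e^{-1}G_U$ on $K$, so $G_U=0$ almost everywhere. If it is a chain, then $G_U=G_V\le\|\psi\|_\infty e^{-V}$ almost everywhere. Taking $V$ arbitrarily large on $K$ gives the same conclusion.

**Under H2.** The graph of $j^nU$ is a null set, so Lemma 2 does not apply to it directly. Let $B$ be an open ball with $\bar B\subset\Omega$, and let $\chi\ge0$ be smooth with $\{\chi>0\}=B$.

For $x\in B$, the map $p\mapsto j^n(\chi p)(x)$ is a linear isomorphism. By Lemma 2 and Fubini's theorem, almost every $p$ satisfies

$$\mathcal L\big(x,j^n(U+\chi p)(x)\big)=\mathcal L_*(x)\qquad\text{for almost every }x\in B.$$

Choose such a $p$ small enough that $U+\chi p\in\mathcal U$. Lemma 1 gives $\int_BG_U=\int_B\mathcal L_*$. Hence $G_U=\mathcal L_*$ almost everywhere, for every $U\in\mathcal U$.

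If the sampler is gradient-only, then $e^{u_0}\mathcal L$ is independent of $u_0$. If it is a chain, then $\mathcal L\le e^{-u_0}\|\psi\|_\infty$. In both cases $\mathcal L_*=0$.

**Conclusion.** Under either assumption $\psi$ was arbitrary, and the functions $G_U$ determine the measure $\phi_U(x)N_U(x,dy)\,dx$ off the diagonal. This proves (i) and (ii). ∎

### S1.2. Part (iii)

The argument is a case of the algebraic Poincaré lemma; compare Wald (1990). By (ii), exactness means that $\operatorname{div}J[U]=0$, where

$$J[U]=\phi_Ub_U-\operatorname{div}(\phi_Ua_U).$$

Call an expression *admissible* if it is $\phi_U$ times a smooth function of $x$ and finitely many positive-order derivatives of $U$. Derivatives of admissible expressions are admissible, and $J[U]$ is admissible.

Define the linear differential operator $Tf=-\frac{d}{d\tau}J[U+\tau f]\big|_{\tau=0}$. Since $J[U+\tau]=e^{-\tau}J[U]$, we have $T1=J[U]$. Since $\mathcal U$ is open, $\operatorname{div}Tf=0$ for all $f\in C_c^\infty$.

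By the Leibniz rule, we can write $T^if=\sum_\gamma\partial^\gamma(S^i_\gamma f)$ with admissible $S^i_\gamma$. Put $S^i(x,\xi)=\sum_\gamma S^i_\gamma(x)\xi^\gamma$. Taking adjoints in $\operatorname{div}T=0$ gives $\sum_i\xi_iS^i=0$.

Let $S_{(m)}$ be the part of $S$ that is homogeneous of degree $m$ in $\xi$, and define

$$\sum_\gamma\omega^{ij}_\gamma\,\xi^\gamma=\sum_m\frac{\partial_{\xi_j}S^i_{(m)}-\partial_{\xi_i}S^j_{(m)}}{m+1}.$$

The coefficients $\omega^{ij}_\gamma$ are admissible and antisymmetric in $(i,j)$. Euler's identity gives $\sum_j\xi_j\partial_{\xi_j}S^i_{(m)}=mS^i_{(m)}$. Differentiating $\xi\cdot S_{(m)}=0$ gives $\sum_j\xi_j\partial_{\xi_i}S^j_{(m)}=-S^i_{(m)}$. Therefore $S^i=\sum_{j,\gamma}\xi_j\omega_\gamma^{ij}\xi^\gamma$, and

$$J^i[U]=T^i1=\sum_j\partial_j(\phi_UQ^{ij}_U),\qquad Q_U^{ij}=\phi_U^{-1}\sum_\gamma\partial^\gamma\omega_\gamma^{ij}.$$

Dividing by $\phi_U$ gives (4). ∎

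## S2. Proof of Theorem 2

**(i)** Fix $\zeta\in C_c^\infty(B(0,2/3))$ equal to one on $B(0,1/3)$. For $z\in\mathbb R^D$, put

$$U_z=U+H\zeta\big((\cdot-z)/t\big),\qquad H=c\delta t,\qquad c^{-1}=\max_{1\le j\le k}\|\nabla^j\zeta\| .$$

Since $t\ge1$, the sampler is exact for every $U_z$. Fix a smooth probability density $\psi$ supported in $B(0,1)$, and let $\psi_z=\psi(\cdot-z)$. We apply (3) to $U_z$ and $\psi_z$, and split the integral into three regions, using $t>3(1+r)$.

- If $|x-z|\le1$, then $U_z=U+H$ near $\bar B(x,r)$. The integrand is $e^{-H}\phi_U\mathcal A_U\psi_z$.
- If $|x-z|>t-1$, then $U_z=U$ near $\bar B(x,r)$. The integrand is $\phi_U\int\psi_z(y)N_U(x,dy)$.
- Elsewhere, the integrand is non-negative.

If $|y-x|>t$ and $\psi_z(y)>0$, then $|x-z|>t-1$. It follows that

$$\iint_{|y-x|>t}\psi_z(y)N_U(x,dy)\,\pi_U(dx)\le e^{-H}\int|\mathcal A_U\psi_z|\,d\pi_U .$$

Integrate over $z$. The left side becomes the left side of (5). On the right, Taylor's formula in $L^1(dz)$ gives $\int|\mathcal A_U\psi_z(x)|\,dz\le Cs_U(x)$, where $C$ depends only on $\psi$. This proves (5).

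**(ii)** Let $f\in C_c^\infty(B(0,t))$ satisfy $\|\nabla^kf\|<\delta$. Take $\rho>0$ small enough that $f$ is supported in $B(0,t-\rho)$. Let $S$ be a Borel subset of a ball $B(z,\rho)$, and put $V=U+f(\cdot-z)\in\mathcal U_k(A)$.

A jump of length greater than $t$ into $S$ starts at a point near which $V=U$. Exactness for $V$ therefore gives

$$\int\phi_U(x)P_U\big(x,S\setminus\bar B(x,t)\big)dx\le\int\phi_V(x)P_V(x,S)\,dx=\int_S\phi_V\le e^{-\inf_{B(0,\rho)}f}\int_S\phi_U .$$

By countable additivity, the inequality between the outer terms holds for every Borel set $S$. Letting $\rho\to0$ yields

$$\mathbb P(|X_1-X_0|>t\mid X_1)\le e^{-f(0)}.$$

For $k=1$, consider $f(x)=\delta(t-|x|)_+$. For $k=2$, consider

$$f(x)=\begin{cases}\delta t^2/4-\delta|x|^2/2,&|x|\le t/2,\\ \delta(t-|x|)_+^2/2,&|x|\ge t/2.\end{cases}$$

The second function is $C^{1,1}$, and its radial and tangential Hessian eigenvalues lie in $[-\delta,\delta]$. Decreasing $t$ and $\delta$ slightly and mollifying makes either function eligible above, with an arbitrarily small change in $f(0)$. This proves (6). ∎

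## S3. Proof of Proposition 1

The functions $\mathcal A_U\psi$ and $\mathcal A_V\psi$ agree on the support of $\psi$, by the look-ahead assumption. Elsewhere both equal $\int\psi(x+z)\nu(dz)$. Call this bounded function $g$.

Invariance gives $\mu_U(g)=\mu_V(g)=0$. Hence $|\pi_U(g)|\le2\|g\|_\infty\mathrm{TV}(\mu_U,\pi_U)$, and likewise for $V$. With $\theta=\int\phi_U/\int\phi_V\le1$, we have

$$\int(1-e^f)\,g\,d\pi_V=\pi_V(g)-\theta\,\pi_U(g).$$

Combining these facts proves the claim. ∎

## S4. Proof of Theorem 3

We first record a bound on a confining function.

**Lemma 3.** *The function $W(x)=(1+|x|^2)^{k/2}/k!$ satisfies $\|\nabla^kW\|\le1$.*

*Proof.* After restricting to a line and rescaling, it suffices to prove $|w^{(k)}|\le k!$ for $w(s)=(1+s^2)^{k/2}$. Differentiating the identity $(1+s^2)w'=ksw$ a total of $k+1$ times gives

$$(1+s^2)w^{(k+2)}+(k+2)\,s\,w^{(k+1)}=0 .$$

So $w^{(k+1)}$ does not change sign, and $w^{(k)}$ is monotone. Its limits at $\pm\infty$ are $(\pm1)^kk!$. ∎

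**(i)** The class $\mathcal U_k(A)$ is open. It contains $AW/2+p$ for every polynomial $p$ of degree at most $n<k$, so it realizes every $n$-jet at every point. Thus H2 holds, and Theorem 1(ii) applies.

**(ii)** Only exactness needs proof. It suffices to prove it for each fixed $v$. The sign $\sigma=\pm1$ and the length $t$ of the step have joint density

$$p_\sigma(x,t)=\tfrac12\big(\partial_t\Phi-\sigma R\big)e^{-\Phi}\ \ge\ \tfrac\lambda2\,e^{-\Phi}, \tag{S2}$$

where the inequality is (7).

Put $F(x,t)=\phi_U(x)e^{-\Phi(x,t)}$. Along any line of direction $v$, the function $|c_j|$ is locally Lipschitz, with derivative $\operatorname{sgn}(c_j)c_{j+1}$ almost everywhere. Hence $R=\partial_v(U+\Phi)$ almost everywhere on the line. For every $y$ and almost every $t>0$,

$$-\frac d{dt}F(y-\sigma tv,t)=\big[(\partial_t\Phi-\sigma R)F\big](y-\sigma tv,t)=2\,\phi_U(y-\sigma tv)\,p_\sigma(y-\sigma tv,t).$$

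So $t\mapsto F(y-\sigma tv,t)$ is locally Lipschitz, non-increasing and non-negative, and it starts at $\phi_U(y)$. After one step, the density $\phi_U$ becomes

$$\sum_\sigma\int_0^\infty\phi_U(y-\sigma tv)\,p_\sigma(y-\sigma tv,t)\,dt=\phi_U(y)-\frac12\sum_\sigma\lim_{t\to\infty}F(y-\sigma tv,t)\le\phi_U(y).$$

A Markov kernel preserves total mass, so equality holds for almost every $y$.

**(iii)** Choose $A'$ with $\|\nabla^kU\|<A'<A$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For large $\rho$, put

$$\chi(x)=\chi_0\big(\log|x|/\log\rho\big),\qquad V=\chi U+(1-\chi)A'W .$$

For $1\le j\le k$ and $|x|\ge1$, we have

$$|\nabla^j\chi|\le\frac{C}{|x|^{j}\log\rho},\qquad|\nabla^{k-j}(U-A'W)|\le C|x|^j,$$

with $C$ independent of $\rho$. The Leibniz rule and Lemma 3 give $\|\nabla^kV\|\le A'+C'/\log\rho$.

Fix $\rho$ so large that this is less than $A$ and $\bar B\subset B(0,\rho)$. Locality and exactness for $V$ give, for large $t$,

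$$\int_B\phi_U(x)P_U\big(x,\{|y-x|>t\}\big)dx\le\int_{|y|>t-\rho}e^{-V}=\exp\big(-(A'/k!+o(1))\,t^k\big).$$

Letting $A'\uparrow A$ proves the bound.

For EUA with $\lambda=0$, the tail probability given $(x,v)$ is $e^{-\Phi(x,t)}$. Moreover $\Phi(x,t)=At^k/k!+O(t^{k-1})$ uniformly over $x\in B$ and $v$. This gives equality. ∎

## S5. Proof of Theorem 4

For part (i), rescaling space lets us assume $L=\lambda=1$. Write $\pi=\pi_U$, and let $X\sim\pi$ and $Z\sim\mathcal N(0,I_D)$ be independent. The next lemma is a variant of the estimate behind the proximal sampler (Chen et al., 2022).

**Lemma 4.** *For bounded Borel $f$ and $0<s\le1/2$,*
$$\operatorname{Var}_\pi f\le(3+2C_P/s^2)\ \mathbb E\big(f(X+sZ)-f(X)\big)^2 .$$

*Proof.* Put $Y=X+sZ$ and $g(y)=\mathbb E[f(X)\mid Y=y]$. The conditional law of $X$ has a potential with Hessian at least $(2s^2)^{-1}I$. By the Brascamp–Lieb inequality, its covariance is at most $2s^2I$.

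Since $\nabla g(y)=s^{-2}\operatorname{Cov}(f(X),X\mid Y=y)$, we get

$$|\nabla g(Y)|^2\le2s^{-2}\operatorname{Var}(f(X)\mid Y).$$

By tensorization, the law of $Y$ has Poincaré constant at most $C_P+s^2$. Therefore

$$\operatorname{Var}_\pi f=\mathbb E\operatorname{Var}(f(X)\mid Y)+\operatorname{Var}g(Y)\le(3+2C_P/s^2)\,\mathbb E\operatorname{Var}(f(X)\mid Y).$$

Finally, $\mathbb E\operatorname{Var}(f(X)\mid Y)\le\mathbb E(f(X)-f(Y))^2$. ∎

### S5.1. Part (i)

Let $P$ be the kernel of EUA. Since $P$ preserves $\pi$, its Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\tfrac12\mathbb E_\pi\big(f(X_1)-f(X_0)\big)^2.$$

Fix $0\le f\le M$ and $\ell\ge1$. Put $\vartheta=M^2e^{-\ell^2/2}$ and $\Delta(t)=\mathbb E(f(X+tv)-f(X))^2$, where $v$ is an independent uniform unit vector.

**Step 1: the Dirichlet form controls short moves.** Smoothness gives

$$\phi_U(x-\tau v)\ge\phi_U(x)\,e^{\tau c_1-\tau^2/2}\qquad\text{for all }\tau\in\mathbb R.$$

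Integrating in $x$ gives $\pi(e^{\tau c_1})\le e^{\tau^2/2}$. Hence $\pi(|c_1|>\ell)\le2e^{-\ell^2/2}$ for each $v$.

If $|c_1|\le\ell$ and $t\le1/\ell$, then $\Phi\le3$. By (S2) and the symmetry of $v$,

$$\int_0^{1/\ell}\Delta(t)\,dt\le2e^3\mathcal E(f)+2\vartheta. \tag{S3}$$

**Step 2: short moves control the variance.** Let $s$ be independent and uniform on $[s_0,2s_0]$, where $s_0=(4\ell^2\sqrt D)^{-1}$. The density of $s|Z|$ at $t$ is

$$\mathbb E\left[\frac{\mathbf 1\{t/(2s_0)\le|Z|\le t/s_0\}}{s_0|Z|}\right]\le\frac2{s_0\sqrt D}=8\ell^2 .$$

For $D\ge2$, this follows from $\mathbb E|Z|^{-1}\le2/\sqrt D$. For $D=1$, the density of $|Z|$ is below one, so the expectation is at most $(\log2)/s_0$.

Gaussian concentration gives

$$\mathbb P(s|Z|>1/\ell)\le\mathbb P(|Z|>\sqrt D+\ell)\le e^{-\ell^2/2}.$$

Also, $3+2C_P/s^2\le32\ell^4\Gamma$. Averaging Lemma 4 over $s$ and using (S3), we obtain

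$$\operatorname{Var}_\pi f\le32\ell^4\Gamma\Big(8\ell^2\int_0^{1/\ell}\Delta(t)\,dt+\vartheta\Big)\le\Lambda\big(\mathcal E(f)+\vartheta\big), \tag{S4}$$

where $\Lambda=C_0\ell^6\Gamma$ and $C_0\ge1$ is universal.

**Step 3: iteration.** Let $f_n$ be the density of the lazy chain at time $n$ with respect to $\pi$. Then $f_{n+1}=(f_n+P^*f_n)/2$ and $0\le f_n\le M$. Since $P^*$ is a contraction on $L^2(\pi)$,

$$\operatorname{Var}_\pi f_{n+1}\le\operatorname{Var}_\pi f_n-\tfrac12\mathcal E(f_n).$$

Together with (S4) and $\operatorname{Var}_\pi f_0\le M$, this gives

$$\operatorname{Var}_\pi f_n\le Me^{-n/(2\Lambda)}+\Lambda\vartheta.$$

Choose $\ell^2=C_1\log(\Gamma M/\varepsilon)$, with a universal $C_1$ large enough that $\ell\ge1$ and $\Lambda\vartheta\le\varepsilon^2$. For $n\ge2\Lambda\log(M/\varepsilon^2)$, the total variation distance is at most $\frac12(\operatorname{Var}_\pi f_n)^{1/2}\le\varepsilon$. This number of steps is $O(\Gamma\log^4(\Gamma M/\varepsilon))$. ∎

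### S5.2. Part (ii)

First start the chain from $\pi_U$, and put $\Theta_i=X_i/|X_i|$. Theorem 2(ii), with $\delta\ge L/2$, gives $\mathbb E[|X_1-X_0|^2\mid X_1]\le8/L$. We also have $|\Theta_1-\Theta_0|\le2|X_1-X_0|/|X_1|$ and $\mathbb E|X_1|^{-2}=m/(D-2)$. Hence

$$\mathbb E|\Theta_1-\Theta_0|^2\le\frac{32m}{L(D-2)} .$$

By isotropy, a step can be generated in two stages. First draw $|X_{i+1}|$ and $\kappa_i=\Theta_i\cdot\Theta_{i+1}$, from a law that depends only on $|X_i|$. Then choose the direction of the component of $\Theta_{i+1}$ orthogonal to $\Theta_i$ uniformly.

Conditioning on all first-stage variables gives $\mathbb E[\Theta_0\cdot\Theta_n]=\mathbb E\prod_{i<n}\kappa_i$. For numbers in $[-1,1]$, we have $1-\prod_i\kappa_i\le\sum_i(1-\kappa_i)$. For the stated range of $n$, it follows that

$$\mathbb E|\Theta_n-\Theta_0|^2\le n\,\mathbb E|\Theta_1-\Theta_0|^2\le1/4 .$$

The law of $(\Theta_0,\Theta_n)$ is rotation invariant. A uniformly random hyperplane through the origin separates two unit vectors with probability at most half their distance. So the first coordinates of $X_0$ and $X_n$ have different signs with probability at most $1/4$.

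By symmetry, the same bound holds given that the first coordinate of $X_0$ is positive. Since $\pi_U(x_1<0)=1/2$, the total variation distance is at least $1/4$. ∎

## S6. Proof of Theorem 5

By locality, $P_U(x,\cdot)=P_V(x,\cdot)$ for $x\in O$. The exit time from $O$ therefore has the same law under both kernels.

The initial law is $\pi_V(\cdot\mid O)$, which is at most $\pi_V/\pi_V(O)$. Under $P_V$ this bound persists at every step, by exactness. Thus

$$\mathbb P(X_i\notin O)\le\frac{\pi_V(O^c)}{\pi_V(O)}\qquad\text{for each }i,$$

and a union bound gives the first claim.

For the second claim, put $h_0=\inf_OU_1$. For $\beta\ge1$,

$$\int_{O^c}e^{-\beta V_1}\le e^{-(\beta-1)(h_0+H)}\int e^{-V_1}.$$

By continuity, $\int_Oe^{-\beta U_1}\ge e^{-\beta(h_0+o(1))}$. Dividing the two bounds completes the proof. ∎
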